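# Stability of second order duality for multiobjective programming with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether weak duality for the four second order dual models of Tang, Yan and Yang (2016) can survive all sufficiently small Whitney $C^3$ perturbations of the data. For each model and each pair of closed convex cones with nonempty interiors, we determine the numbers of objectives for which this happens for some problem having an efficient solution. With $n$ variables, a pointed multiplier cone and a variable cone other than $\mathbb R^n$, the threshold is $n+1$ for the Wolfe type model and $n$ for the other three. With equality constraints, only the Mond-Weir type model can be stable. In contrast, for $n\ge2$ the weighted inequality through which weak duality is usually proved is never stable at a problem having an efficient solution. Under positive definiteness and a constraint qualification, we also characterize local stability by a sign condition on the third derivative of the Lagrangian.

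**Keywords** multiobjective programming, cone constraints, second order duality, stability

**MSC(2020)** 90C29, 90C31, 90C46

## 1 Introduction

A dual problem is useful mainly because its feasible points bound the primal values. Since the data of a problem are seldom exact, one wants this property to persist when they are changed slightly. For first order duals of inequality constrained problems it often does: convexity gives weak duality, and positive definiteness of the Hessians is an open condition. Martin [8] and Craven [4] even characterized first order weak duality exactly.

Second order duals were introduced by Mangasarian [7], and Mond [9] proved weak duality for them under a second order convexity condition. Yang et al. [13] gave second order versions of the four cone constrained models of Chandra and Abha [3]. Tang et al. [12] extended these to multiobjective programming and obtained weak duality from second order $F$-pseudoconvexity and $F$-quasiconvexity. Other sufficient conditions for second order vector duals are due to Aghezzaf [1] and Ahmad and Husain [2], and a more recent converse theorem over cones is due to Sethi et al. [11].

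These results do not say whether second order weak duality can hold on an open set of problems, and we have not found this question in the literature. We study it in the Whitney topology, in the spirit of the work of Jongen and Weber [6] on structural stability of nonlinear programs. The models of [12] have a feature that decides the answer: one scalar correction is added to all the objectives. An error in this correction can therefore be harmless if the objectives move apart fast enough. Whether they can do so in every direction depends on how many there are.

Our main result, Theorem 3.9, gives the exact threshold on the number of objectives for all four models and all cones admitted in [12]. Below it, every problem with an efficient solution has arbitrarily small perturbations that violate weak duality. At and above it, we construct problems for which all small perturbations satisfy weak duality globally. This stability cannot come from the hypotheses of [12] when $n\ge2$, because they imply a weighted inequality that is not stable (Theorem 3.4). Theorem 3.2 characterizes local stability under positive definiteness and a constraint qualification. Finally, for the Wolfe type model with a pointed multiplier cone and more objectives than variables, Theorem 3.11 gives an open set on which weak, strong and converse duality all hold while the weighted inequality fails.

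## 2 Preliminaries

Let $n,k,m\ge1$, and let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be closed convex cones with nonempty interiors. The polar of a cone $C$ is $C^*=\{v: v^Tx\le0\ \forall x\in C\}$. For vectors, $\leqq$ and $<$ are understood componentwise, and $\le$ means $\leqq$ and $\ne$. We put $e=(1,\dots,1)^T\in\mathbb R^k$. The primal problem is
$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in S=\{x\in C_1: g(x)\in C_2^*\},$$
where $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. A point $\bar x\in S$ is efficient if no $x\in S$ satisfies $f(x)\le f(\bar x)$. Let
$$E=C_2\cap(-C_2),\qquad r=\dim E .$$
Thus $r$ is the number of equality constraints contained in $g(x)\in C_2^*$.

The dual variables are $(u,y,\lambda,p)$. Write $L=\lambda^Tf+y^Tg$ and
$$v=-[\nabla L(u)+\nabla^2L(u)p],\qquad a=-\tfrac12p^T\nabla^2(\lambda^Tf)(u)p,$$
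$$b=y^Tg(u)-\tfrac12p^T\nabla^2(y^Tg)(u)p,\qquad c=u^Tv .$$
The four models of [12] share the constraints $v\in C_1^*$, $y\in C_2$, $\lambda>0$, $\lambda^Te=1$, and read as follows:
$$\begin{aligned}
&(\mathrm{ND}')_1 &&\max\ f(u)+(a+b+c)e,\\
&(\mathrm{ND}')_2 &&\max\ f(u)+ae &&\text{s.t. } b+c\ge0,\\
&(\mathrm{ND}')_3 &&\max\ f(u)+(a+c)e &&\text{s.t. } b\ge0,\\
&(\mathrm{ND}')_4 &&\max\ f(u)+(a+b)e &&\text{s.t. } c\ge0 .
\end{aligned}$$
The first is of Wolfe type and the second of Mond-Weir type. With $s_1=0$, $s_2=b+c$, $s_3=b$ and $s_4=c$, model $j$ has the constraint $s_j\ge0$ and the objective value
$$z=f(u)+(a+b+c-s_j)e .$$
If $C_1=\mathbb R^n$, then $v=0$, so models 3 and 4 coincide with models 2 and 1, respectively.

**Definition 2.1.** *Weak duality* holds for $(\mathrm{ND}')_j$ if $f(x)\not\le z$ for all $x\in S$ and all dual feasible points. *Weighted weak duality* is the stronger property that $\lambda^Tf(x)\ge\lambda^Tz$ for all such pairs.

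We keep the cones fixed and give the pairs $(f,g)$ the Whitney $C^3$ topology. A basic neighborhood of $(f,g)$ consists of the pairs whose derivatives of orders $0,\dots,3$ differ from those of $(f,g)$ by less than a given positive continuous function of $x$.

**Definition 2.2.** A property is *stable* at $(f,g)$ if it holds on a neighborhood of $(f,g)$. Weak duality is *locally stable* at $\bar x\in S$ if, for some $\delta>0$, weak duality restricted to $|x-\bar x|<\delta$ and $|u-\bar x|<\delta$ is stable. No restriction is placed on $y$, $\lambda$ or $p$.

**Definition 2.3.** A *multiplier* at $\bar x\in S$ is a triple $(\lambda,y,v)\in\mathbb R^k_+\times C_2\times C_1^*$ with
$$\lambda^Te=1,\qquad \nabla L(\bar x)+v=0,\qquad y^Tg(\bar x)=v^T\bar x=0 .$$
For a multiplier, put $\Pi=I-e\lambda^T$ and
$$\nu_1=0,\qquad \nu_2=\nabla(y^Tg)(\bar x)+v,\qquad \nu_3=\nabla(y^Tg)(\bar x),\qquad \nu_4=v,$$
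$$K_j=\{w\in\mathbb R^n:\ \Pi\nabla f(\bar x)w\geqq0,\ \nu_j^Tw=0\}.$$

Here $\nabla f$ is the Jacobian, and we note that $\Pi e=0$ and $\lambda^T\Pi=0$. We denote by $Q_\psi(u,x)$ the second order Taylor polynomial of $\psi$ at $u$, evaluated at $x$. The next identity is the completion of the square that underlies Mond's argument [9].

**Lemma 2.4.** *For all $x,u,y,p$ and all $\lambda$ with $\lambda^Te=1$,*
$$\lambda^T(z-f(x))+s_j-y^Tg(x)-v^Tx+\tfrac12(x-u-p)^T\nabla^2L(u)(x-u-p)=Q_L(u,x)-L(x).\tag{2.1}$$

*Proof.* We have $\lambda^Tz+s_j=L(u)+u^Tv-\frac12p^T\nabla^2L(u)p$. Expand the quadratic term in (2.1) and use $\nabla^2L(u)p=-v-\nabla L(u)$. □

If $x$ and $(u,y,\lambda,p)$ are feasible, $f(x)\le z$ and $\nabla^2L(u)\succeq0$, then the five terms on the left of (2.1) are nonnegative and the first is positive.

## 3 Main results

A *cutoff* at a point is a smooth compactly supported function equal to $1$ near that point. In the negative results, every perturbation is a finite sum of cutoffs times polynomials with arbitrarily small coefficients. These results therefore also hold for perturbations small in any prescribed $C^q$ norm.

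### 3.1 Local stability

**Lemma 3.1.** *Let $(\lambda,y,v)$ be a multiplier at $\bar x\in S$. Let $w$ be a unit vector with $\nu_j^Tw=0$ and $D^3L(\bar x)[w]^3\ge0$.*

(i) *There are arbitrarily small perturbations for which $\bar x$ is feasible and $\lambda'^Tf(\bar x)<\lambda'^Tz$ at a feasible point $(u,y,\lambda',p)$ of $(\mathrm{ND}')_j$, with $u$ arbitrarily close to $\bar x$.*

(ii) *If $w\in K_j$, one can moreover achieve $f(\bar x)<z$.*

*Proof.* Let $\chi$ be a cutoff at $\bar x$ and $\xi(x)=w^T(x-\bar x)$. Add $\alpha\chi\,(|x-\bar x|^2+\xi^3)e$ to $f$, with $\alpha>0$ small. The multiplier and $K_j$ are unchanged, $\nabla^2L(\bar x)$ becomes nonsingular, and $\tau=D^3L(\bar x)[w]^3$ becomes positive.

For small $t>0$, put $u=\bar x+tw$ and define $p$ by $\nabla L(u)+\nabla^2L(u)p+v=0$. Then
$$\nabla^2L(u)(\bar x-u-p)=\nabla L(u)+\nabla^2L(u)(\bar x-u)+v=O(t^2),$$
so $\bar x-u-p=O(t^2)$. By (2.1) and Taylor's formula,
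$$\kappa:=\lambda^T(z-f(\bar x))+s_j=\tfrac16\tau t^3+o(t^3)>0.\tag{3.1}$$
Also $b=t\nabla(y^Tg)(\bar x)^Tw+O(t^2)$ and $c=tv^Tw$. Hence $s_j=O(t^2)$, and $s_j=0$ if $j\in\{1,4\}$ or $y=0$. In the remaining cases, replace
$$f\ \text{ by }\ f+\frac{s_j}{t}\chi\xi\,e,\qquad g\ \text{ by }\ g-\frac{s_j}{t}\chi\xi\,\frac{y}{|y|^2}.$$
This perturbation has size $O(t)$. It preserves $L$, $\Pi f$, $f(\bar x)$ and $g(\bar x)$, and it lowers $b$ by $s_j$. In all cases we now have $s_j=0$ and, by (2.1), $\lambda^T(z-f(\bar x))=\kappa$.

For (ii), write
$$\Pi(f(u)-f(\bar x))=t\,\Pi\nabla f(\bar x)w+\omega,\qquad \omega=O(t^2),\quad \lambda^T\omega=0 .$$
Subtract $t^{-1}\chi\xi\,\omega$ from $f$. This has size $O(t)$, preserves $\lambda^Tf$ and removes $\omega$. Consequently $z-f(\bar x)\geqq\kappa e>0$.

It remains to make the weight positive. Choose $\lambda'>0$ close to $\lambda$ with $\lambda'^Te=1$, and add $\chi\,Q_{(\lambda-\lambda')^Tf}(u,\cdot)\,e$ to $f$. The new $\lambda'^Tf$ agrees with the old $\lambda^Tf$ to second order at $u$, so $v,a,b,c$ are unchanged. The strict inequalities persist for $\lambda'$ close enough to $\lambda$. □

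**Theorem 3.2** (Local stability for (MOP) and $(\mathrm{ND}')_j$). *Let $\bar x\in S$ and $j\in\{1,2,3,4\}$. If weak duality is locally stable at $\bar x$, then*
$$D^3L(\bar x)[w]^3<0\quad\text{for every multiplier at }\bar x\text{ and every }w\in K_j\setminus\{0\}.\tag{3.2}$$
*The converse holds provided that*

(i) *$\nabla^2(\lambda^Tf+y^Tg)(\bar x)$ is positive definite for every nonzero $(\lambda,y)\in\mathbb R^k_+\times C_2$, and*

(ii) *no nonzero $(y,v)\in C_2\times C_1^*$ satisfies $\nabla(y^Tg)(\bar x)+v=0$ and $y^Tg(\bar x)=v^T\bar x=0$.*

*Proof.* Necessity is Lemma 3.1(ii).

Assume (i) and (ii), and suppose that local stability fails. Then there is a sequence of problems converging to $(f,g)$ in $C^3$ near $\bar x$, with feasible pairs such that $f(x)\le z$ and $x,u\to\bar x$. We suppress the sequence index and put $N=1+|y|$.

By (i) and compactness, eventually $\nabla^2L(u)\succeq c_0NI$ for some $c_0>0$. The left side of (2.1) is then positive, so $t=|u-x|>0$. Along a subsequence, $w=(u-x)/t\to\bar w$. For some $\hat u$ between $x$ and $u$,
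$$0<Q_L(u,x)-L(x)=\tfrac16t^3D^3L(\hat u)[w]^3=O(Nt^3).\tag{3.3}$$
Each term on the left of (2.1) is therefore $O(Nt^3)$. The last one gives $p=O(t)$, and hence $v=O(N)$.

If $N$ were unbounded, a limit of $(y,v)/N$ would contradict (ii). So we may assume that $(\lambda,y,v)$ converges, and its limit is a multiplier at $\bar x$. Since $y^Tg(x)$ and $v^Tx$ are $O(t^3)$,
$$b=t\nabla(y^Tg)(x)^Tw+O(t^2),\qquad c=tv^Tw+O(t^3).$$
Together with $s_j=O(t^3)$, this gives $\nu_j^T\bar w=0$. Moreover,
$$0\leqq z-f(x)=\Pi(f(u)-f(x))+\lambda^T(z-f(x))\,e=\Pi(f(u)-f(x))+O(t^3).$$
Dividing by $t$ and passing to the limit, we get $\bar w\in K_j$. But (3.3) gives $D^3L(\bar x)[\bar w]^3\ge0$ for the limit multiplier, so (3.2) fails. □

**Remark 3.3.** If $\lambda>0$, then $\Pi\nabla f(\bar x)w\geqq0$ forces $\Pi\nabla f(\bar x)w=0$. In this case $K_j$ is a subspace. A cubic form is odd, so (3.2) requires $K_j=\{0\}$. The third derivative thus matters only at weights on the boundary of the simplex, although the dual models exclude such weights.

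### 3.2 Instability

**Theorem 3.4** (Too few objectives). *Suppose that (MOP) has an efficient solution.*

(i) *Weak duality is not stable for $(\mathrm{ND}')_1$ if $k\le n$, nor for $(\mathrm{ND}')_2$, $(\mathrm{ND}')_3$ or $(\mathrm{ND}')_4$ if $k\le n-1$.*

(ii) *If $j=1$ or $n\ge2$, weighted weak duality for $(\mathrm{ND}')_j$ is not stable, whatever the value of $k$.*

*Proof.* Let $\bar x$ be efficient. Then $(\bar x,0)$ minimizes $t$ subject to $f(x)-f(\bar x)\leqq te$ and $x\in S$. The Fritz John rule (see [10, Theorems 6.12 and 6.14]) gives a nonzero $(\lambda,y)\in\mathbb R^k_+\times C_2$ and $v\in C_1^*$ with
$$\nabla L(\bar x)+v=0,\qquad y^Tg(\bar x)=v^T\bar x=0 .$$
For small $\alpha>0$, put $\theta=(\lambda+\alpha e,y)$. With $\chi$ a cutoff at $\bar x$, add to $(f,g)$ the map
$$x\mapsto-\alpha\chi(x)\,\big[\nabla(e^Tf)(\bar x)^T(x-\bar x)\big]\,\theta/|\theta|^2 .$$
This perturbation is $O(\alpha)$. It makes a positive multiple of $(\lambda+\alpha e,y,v)$ a multiplier at $\bar x$.

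Since $\Pi$ has rank $k-1$, the corresponding $K_j$ contains a subspace of dimension at least $n-k+1$ if $j=1$, and at least $n-k$ otherwise. In case (i), this subspace contains a unit vector $w$. After a change of sign, $D^3L(\bar x)[w]^3\ge0$, and Lemma 3.1(ii) applies. In case (ii), choose a unit vector orthogonal to $\nu_j$, fix its sign in the same way, and apply Lemma 3.1(i). □

**Remark 3.5.** Each of the proofs of [12, Theorems 3.1, 3.3, 3.5 and 3.7] derives a contradiction from $\lambda^Tf(x)<\lambda^Tz$. Their hypotheses thus imply weighted weak duality. By Theorem 3.4(ii), for $n\ge2$ no condition with this consequence can hold throughout a neighborhood of a problem having an efficient solution.

**Theorem 3.6** (Equality constraints). *Let $S\neq\emptyset$. Weak duality for $(\mathrm{ND}')_j$ is not stable in any of the following cases:*

(i) *$r\ge1$ and $j\in\{1,4\}$;*

(ii) *$r\ge1$, $j=3$ and $C_1\ne\mathbb R^n$;*

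(iii) *$r>n$, $j=2$ and $k=n$.*

*Proof.* Fix $\bar x\in S$ and $\lambda>0$ with $\lambda^Te=1$.

(i) and (ii). Choose $u\ne\bar x$, with $u\notin C_1$ in case (ii). Take a unit vector $y_0\in E$ and put $\psi=y_0^Tg$. After a small perturbation of $g$ supported near $u$, the matrix $G=\nabla^2\psi(u)$ is nonsingular and
$$\beta=\psi(u)-\tfrac12\nabla\psi(u)^TG^{-1}\nabla\psi(u)\ne0 .$$
Replacing $y_0$ by $-y_0$ if necessary, we have $\beta>0$.

In case (i), put $v_0=0$. In case (ii), take a small $v_0\in C_1^*$ with $u^Tv_0>0$. In both cases, $p_0=-G^{-1}(\nabla\psi(u)+v_0)$ satisfies $\beta_0=\psi(u)-\frac12p_0^TGp_0>0$.

Now let $y=ty_0$ and $v=tv_0$ with $t\to\infty$. The equation $\nabla L(u)+\nabla^2L(u)p+v=0$ has a solution $p\to p_0$. Hence $a$ is bounded, $b/t\to\beta_0$ and $c=tu^Tv_0$. For large $t$ these points are dual feasible, and every component of $z$ tends to $+\infty$. So eventually $f(\bar x)<z$.

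(iii) Let $g_E$ be the orthogonal projection of $g$ to $E$. By perturbing first derivatives at $\bar x$, we make $\nabla f(\bar x)$ invertible and $\nabla g_E(\bar x)$ injective. For small $t>0$, the point $u=\bar x+t\nabla f(\bar x)^{-1}e$ satisfies $f(u)>f(\bar x)$, and the linear map
$$E\to\mathbb R^n,\qquad y\mapsto\nabla(y^Tg)(u)$$
is onto. Since $r>n$, its kernel contains some $y_0\ne0$.

Take a cutoff at $u$ that vanishes near $\bar x$. By adding a small multiple of this cutoff times $y_0$ to $g$, we achieve $y_0^Tg(u)\ne0$. There is then $y\in E$ with $\nabla L(u)=0$ and $y^Tg(u)=0$. The point $(u,y,\lambda,0)$ is dual feasible, and $z=f(u)>f(\bar x)$. □

### 3.3 Stable weak duality

For a center $x_0\in\mathbb R^n$, put
$$\varphi(x)=\sqrt{1+|x-x_0|^2},\qquad \|h\|=\sup_x\ \varphi(x)^4\max_{0\le i\le3}|D^ih(x)|,$$
where derivatives are measured in the Euclidean operator norm. The sets $\{h:\|h\|<\varepsilon\}$ are Whitney open.

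**Lemma 3.7.** *Let $\psi=\varphi+l+h$ with $l$ affine, and let $0<\rho\le1$.*

(i) *If $\|h\|\le\frac12$, then $\nabla^2\psi\succeq\frac12\varphi^{-3}I$ everywhere.*

(ii) *If $\|h\|\le\rho/6000$, $\varphi(x)\le4$ and $\varphi(u)-\varphi(x)\ge\rho|u-x|$, then $Q_\psi(u,x)\le\psi(x)$.*

*Proof.* Part (i) follows from $\nabla^2\varphi\succeq\varphi^{-3}I$.

For (ii), put $t=|u-x|$. Let $\theta$ be the angle between $(1,x-x_0)$ and $(1,u-x_0)$, whose lengths are $\varphi(x)$ and $\varphi(u)$. The Taylor expansion of the Euclidean norm gives
$$Q_\varphi(u,x)=\varphi(x)\cos\theta+\frac{\varphi(x)^2\sin^2\theta}{2\varphi(u)}.\tag{3.4}$$
By the Cauchy-Schwarz inequality, $\varphi(x)^2\varphi(u)^2\sin^2\theta\ge t^2$. Using also $1-\cos\theta\ge\frac12\sin^2\theta$ and $\varphi(u)\le4+t$, we obtain
$$\begin{aligned}\varphi(x)-Q_\varphi(u,x)&=\varphi(x)(1-\cos\theta)\Big(1-\frac{\varphi(x)(1+\cos\theta)}{2\varphi(u)}\Big)\\&\ge\frac{\rho t^3}{2\varphi(x)\varphi(u)^3}\ge\frac{\rho}{1000}\min\{1,t^3\}.\end{aligned}$$
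On the other hand, $|h(x)-Q_h(u,x)|$ is at most $\|h\|t^3/6$ by Taylor's formula. It is also at most $6\|h\|$, because $t\le2\varphi(u)$. Hence it is at most $6\|h\|\min\{1,t^3\}$, which proves (ii). □

**Theorem 3.8** (Stable weak duality for (MOP) and $(\mathrm{ND}')_j$). *In each of the following cases there is a nonempty open set of problems, all of which have efficient solutions and satisfy weak duality for $(\mathrm{ND}')_j$:*

(A) *$j=1$, $r=0$, $k\ge n+1$;*

(B) *$j\in\{2,3\}$, $r=0$, $k\ge n$;*

(C) *$j=4$, $r=0$, $C_1\ne\mathbb R^n$, $k\ge n$;*

(D) *$j=2$, $1\le r\le n$, $k\ge n$.*

*Proof.* **Step 1: the data.** We choose a unit vector $d$, the center $x_0$, and the point $x_1=x_0+2d$.

- In cases (A), (B) and (D), let $d$ be arbitrary and choose $x_0$ with $\{\varphi\le12\}\subseteq C_1$. This is possible because $C_1$ is a cone with nonempty interior.
- In case (C), take $d\in-C_1^*$ and $x_0=-2d$, so that $x_1=0\in C_1$.

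Let $Z=\{\varphi\le4\}$ in case (A), and $Z=\{x:\varphi(x)\le4,\ d^T(x-x_0)\ge1\}$ otherwise. We claim that there are $q_1,\dots,q_k\in\mathbb R^n$ with $|q_i|\le\frac14$, and $\rho\in(0,\frac12]$, such that
$$\max\{q_1^Tw,\dots,q_k^Tw,\nabla\varphi(x)^Tw\}\ge2\rho|w|\qquad(x\in Z,\ w\in\mathbb R^n).\tag{3.5}$$

In case (A), choose the $q_i$ with $0$ in the interior of their convex hull, and choose $\rho$ with $\max_iq_i^Tw\ge2\rho|w|$ for all $w$.

In the other cases $\dim d^\perp\le k-1$. So there are $q_i'\in d^\perp$ with $|q_i'|\le\frac18$, and $\beta\in(0,\frac18]$, such that $\max_iq_i'^Tw'\ge\beta|w'|$ on $d^\perp$. Put $q_i=q_i'-\frac\beta5d$. Suppose that $w=\alpha d+w'\neq0$, with $w'\in d^\perp$, satisfies $q_i^Tw\le0$ for all $i$. Then $\alpha\ge5|w'|$, and for $x\in Z$,
$$(x-x_0)^Tw\ge\alpha-4|w'|>0 .$$
Compactness now gives (3.5).

Write $y\in C_2$ as $y'+y''$ with $y'\in C_2\cap E^\perp$ and $y''\in E$. The cone $C_2\cap E^\perp$ is pointed, so there is $\zeta\in E^\perp$ with
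$$\mu:=y^T\zeta\ge|y'|\qquad(y\in C_2).$$
In case (D), let $B:\mathbb R^n\to E$ be linear, with $BB^T$ the identity of $E$ and $d$ in the range of $B^T$. In the other cases let $B=0$. Define
$$f_i^0(x)=\varphi(x)-q_i^T(x-x_0),\qquad g^0(x)=\gamma(x)\zeta+B(x-x_1),$$
where
$$\gamma(x)=\begin{cases}\varphi(x)-4\,[d^T(x-x_0)-1]&\text{in case (B)},\\ \varphi(x)-13&\text{otherwise.}\end{cases}$$
Fix $0<\varepsilon\le10^{-6}\rho$, and let $(f,g)$ be any pair with $\|f-f^0\|<\varepsilon$ and $\|g-g^0\|<\varepsilon$.

**Step 2: the feasible set.** A point $x\in C_1$ is feasible if $\gamma(x)\le-1$ and the projection $g_E(x)$ of $g(x)$ to $E$ vanishes. Thus $\hat x=x_1$ is feasible when $r=0$. In case (D), the map $\eta\mapsto-(g-g^0)_E(x_1+B^T\eta)$ sends the closed $\varepsilon$-ball of $E$ into itself. By Brouwer's theorem it has a fixed point $\eta$, and $\hat x=x_1+B^T\eta$ is feasible.

In all cases $f_i(\hat x)<2.8$, while $f_i\ge\frac34\varphi-\varepsilon$ everywhere. Hence $e^Tf$ attains its minimum on $S$, and an efficient solution exists. Moreover, $f(\hat x)<f(x)$ whenever $\varphi(x)>4$.

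In cases (B), (C) and (D), every $x\in S$ satisfies $d^T(x-x_0)\ge1$. In (B), the opposite inequality would give $\gamma(x)>1$, and so $y^Tg(x)>0$ for nonzero $y\in C_2$. In (C), we have $d^Tx\ge0$ on $C_1$. In (D), we have $|d^T(x-x_1)|\le|B(x-x_1)|\le\varepsilon$.

Suppose now that $f(x)\le z$ for some $x\in S$ and some dual feasible $(u,y,\lambda,p)$. Replacing $x$ by $\hat x$ if $\varphi(x)>4$, we may assume that $x\in Z$.

**Step 3: the position of $u$.** We claim that
$$\varphi(u)-\varphi(x)\ge\rho|u-x|.\tag{3.6}$$
If $\varphi(u)\ge12$, then $|u-x|\le\varphi(u)+4\le2(\varphi(u)-4)$, and (3.6) follows.

Let $\varphi(u)<12$. Lemma 3.7(i) gives $a\le0$. In cases (A) and (B) we have $u\in C_1$, so $c\le0$. In cases (A) and (C), $y^Tg$ is convex by Lemma 3.7(i), and $y^Tg(u)\le0$ because $\gamma(u)<-1$. Hence $b\le0$ in these two cases.

In each case, therefore, $f(x)\leqq z\leqq f(u)$. With $w=u-x$, this gives
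$$\varphi(u)-\varphi(x)\ge q_i^Tw-\varepsilon|w|\qquad(i=1,\dots,k).$$
Convexity gives $\varphi(u)-\varphi(x)\ge\nabla\varphi(x)^Tw$. So (3.6) follows from (3.5).

**Step 4: the multipliers of the equality constraints.** We can write
$$L=(1+\mu)\varphi+l+h,\qquad l\text{ affine},\qquad\|h\|\le\varepsilon(1+\mu+|y''|).\tag{3.7}$$
We claim that $|y''|\le27$. Only case (D) needs proof. There $z=f(u)+ae$ and $\lambda^Tf(x)>0$, so
$$\frac{|p|^2}{4\varphi(u)^3}\le-a\le\lambda^Tf(u)\le2\varphi(u).$$
Hence $|p|^2\le8\varphi(u)^4$.

Put $x'=x_1-B^Ty''/|y''|$, or $x'=x_1$ if $y''=0$. Then $|x'-x_0|\le3$ and $x'\in C_1$. Consider the linear functional
$$\begin{aligned}\mathcal A(\psi)&=\psi(u)+[\nabla\psi(u)+\nabla^2\psi(u)p]^T(x'-u)-\tfrac12p^T\nabla^2\psi(u)p\\&=Q_\psi(u,x')-\tfrac12(x'-u-p)^T\nabla^2\psi(u)(x'-u-p).\end{aligned}$$
We estimate it on the three parts of (3.7).

- By convexity and (3.4), $\mathcal A(\varphi)\le Q_\varphi(u,x')\le12$.
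- Since $l$ is affine, $\mathcal A(l)=l(x')\le1-13\mu-|y''|$.
- The bound on $p$ and $|x'-u|\le5\varphi(u)$ give $|\mathcal A(h)|\le25\|h\|\le\frac12(1+\mu+|y''|)$.

On the other hand, $\mathcal A(L)=\lambda^Tz+s_2-v^Tx'\ge\lambda^Tf(x)>0$. Therefore
$$0<12(1+\mu)+1-13\mu-|y''|+\tfrac12(1+\mu+|y''|)=\tfrac12(27-\mu-|y''|),$$
which proves the claim.

**Step 5: conclusion.** By Step 4, $\|h\|/(1+\mu)\le28\varepsilon\le\rho/6000$. In view of (3.6), Lemma 3.7 applies to $L/(1+\mu)$. Thus $\nabla^2L(u)$ is positive definite and $Q_L(u,x)\le L(x)$. The left side of (2.1) is then positive and its right side is not, a contradiction. □

**Theorem 3.9** (The thresholds). *For $C_1\ne\mathbb R^n$, define $k_j$ by the following table. For $C_1=\mathbb R^n$, take $k_1$ and $k_2$ from the table and put $k_3=k_2$, $k_4=k_1$.*

| | $k_1$ | $k_2$ | $k_3$ | $k_4$ |
|---|---|---|---|---|
| $r=0$ | $n+1$ | $n$ | $n$ | $n$ |
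| $1\le r\le n$ | $\infty$ | $n$ | $\infty$ | $\infty$ |
| $r>n$ | $\infty$ | $n+1$ | $\infty$ | $\infty$ |

*There is a problem (MOP) with $k$ objectives that has an efficient solution and at which weak duality for $(\mathrm{ND}')_j$ is stable if and only if $k\ge k_j$.*

*Proof.* Recall that for $C_1=\mathbb R^n$, models 3 and 4 are models 2 and 1. Necessity follows from Theorems 3.4(i) and 3.6. Sufficiency follows from Theorem 3.8, except for model 2 with $r>n$ and $k\ge n+1$.

In that case choose $q_i$ with $\max_iq_i^Tw\ge2|w|$ for all $w$, and put $f_i^0(x)=\varphi(x)-q_i^Tx$ and $g^0=0$. Let $\|f-f^0\|<\frac12$, and let $g$ be arbitrary. If $f(x)\leqq f(u)$, then $2|u-x|\le\frac32|u-x|$, so $u=x$. In particular, every point of $C_1$ is efficient for $(f^0,g^0)$.

Each $f_i$ is convex, so $z=f(u)+ae\leqq f(u)$. Thus $f(x)\le z$ would give $f(x)\le f(u)$, which is impossible. □

**Remark 3.10.** (i) For $k=1$ the models are those of Yang et al. [13]. Hence, for $n\ge2$, none of these scalar models has stable weak duality at a problem with an optimal solution.

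(ii) The linear independence assumptions in the converse theorems [12, Theorems 3.13 and 3.15] require $k\le n$. They are compatible with stable weak duality only if $k=n$. The assumption in [12, Theorem 3.17] requires $k\le n-1$, and is never compatible with it.

(iii) Theorem 3.9 asserts that stable problems exist, not that they are generic. In the example for $r>n$, perturbed problems may be infeasible, since they have more equations than unknowns.

### 3.4 Strong and converse duality

**Theorem 3.11** (Stable duality for (MOP) and $(\mathrm{ND}')_1$). *Let $r=0$ and $k\ge n+1$. There is a nonempty open set of problems, each of which satisfies weak duality for $(\mathrm{ND}')_1$ and has the following properties.*

(i) *For every $\lambda>0$ with $\lambda^Te=1$, the function $\lambda^Tf$ has a minimizer $\bar x$ on $S$, and some $(\bar x,y,\lambda,0)$ is efficient for $(\mathrm{ND}')_1$ with value $f(\bar x)$.*

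(ii) *If $(u,y,\lambda,p)$ is efficient for $(\mathrm{ND}')_1$, then $p=0$, $z=f(u)$, and $u$ is efficient for (MOP).*

(iii) *Weighted weak duality fails.*

*Proof.* We use the open set of case (A) in Theorem 3.8, with $\varepsilon$ small enough for (iii).

(i) The function $\lambda^Tf$ is convex and coercive, each $y^Tg$ with $y\in C_2$ is convex, and $x_0$ is a Slater point. So a minimizer $\bar x$ exists and has a multiplier $(\lambda,y,v)$. The point $(\bar x,y,\lambda,0)$ is dual feasible with value $f(\bar x)$, and it is efficient by weak duality.

(ii) Keep $u$ fixed. Since $\nabla^2L(u)$ is positive definite, every admissible $(\lambda,y,v)$ determines a dual feasible point. For this point,
$$a+b+c=\min_x\big\{\lambda^T[Q_f(u,x)-f(u)]+y^TQ_g(u,x)+v^Tx\big\},$$
and the minimum is attained at $x=u+p$. This is the dual function of a constrained version of the Newton subproblem of Fliege et al. [5]. It is smooth in $(\lambda,y,v)$, and efficiency means that it is maximal at the given triple. The first order conditions are
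$$Q_f(u,u+p)-f(u)\in\mathbb Re,\qquad Q_g(u,u+p)\in C_2^*\cap y^\perp,\qquad u+p\in C_1\cap v^\perp.\tag{3.8}$$

Take $y_1\in C_2$ with $y_1^T\zeta=1$. The second condition and Lemma 3.7(i) give
$$0\ge y_1^TQ_g(u,u+p)\ge-13-2|p|+\frac{|p|^2}{4\varphi(u)^3},$$
so $|p|\le13\varphi(u)^3$. Hence, with $h_i=f_i-f_i^0$,
$$|Q_{h_i}(u,u+p)-h_i(u)|\le8\varepsilon|p| .$$
The first condition in (3.8) now yields
$$4\rho|p|\le\max_iq_i^Tp-\min_iq_i^Tp\le16\varepsilon|p| .$$
Thus $p=0$. By (3.8), $u\in S$ and $z=f(u)$. Weak duality shows that $u$ is efficient.

(iii) Choose $\lambda>0$ with $\lambda^Te=1$ and $\sum_i\lambda_iq_i\ne0$. The unconstrained minimizer of $\lambda^Tf^0$ is nondegenerate, lies in $\{\varphi<2\}$ and differs from $x_0$. The third derivative of $\varphi$ in the radial direction is nonzero there.

For small $\varepsilon$, the function $\lambda^Tf$ therefore has a feasible nondegenerate critical point $\bar x$ with $D^3(\lambda^Tf)(\bar x)[w]^3>0$ for some unit vector $w$. The computation (3.1) with $y=0$ and $v=0$ needs no perturbation here, and gives $\lambda^Tz>\lambda^Tf(\bar x)$. □

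**Remark 3.12.** By (iii), the hypothesis of [12, Theorem 3.1] fails at some dual feasible point of every problem in this open set, whatever sublinear functional $F$ is chosen. Unlike [12, Theorem 3.11], part (ii) keeps the normalization $\lambda^Te=1$ and makes no assumption on the dual solution.

## 4 Conclusion

We have studied when weak duality for the four second order models of [12] survives small perturbations of the data.

(i) For every model and all admissible cones, the least number of objectives allowing a stable problem with an efficient solution is $n$, $n+1$ or infinite, as listed in Theorem 3.9.

(ii) For $n\ge2$, weighted weak duality is never stable at such a problem. Stable second order weak duality therefore depends on the Pareto order and cannot be proved through the weighted inequality.

(iii) Under positive definiteness and a constraint qualification, local stability is equivalent to the cubic condition (3.2).

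(iv) For the Wolfe type model with $r=0$ and $k\ge n+1$, weak, strong and converse duality hold together on a nonempty open set.

We have not characterized the individual problems at which weak duality is globally stable. We also do not know whether converse duality can be stable together with weak duality for the other three models when $k=n$.
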